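# How the changepoint detection boundary depends on the number and spacing of the changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the rows of a $p\times n$ Gaussian matrix have constant means, against the alternative that $s$ rows change at up to $K$ common times. Xiang and Gao found the detection boundary for $K=2$ and remarked that it is the same for all bounded $K$. In the dense and very sparse phases, their result fixes only an exponent of $p$. We find the boundary with its exact constant, for bounded and for growing $K$. In the dense phase the constant is a nested radical, equal to $1,\sqrt2,\sqrt5,\sqrt{4+2\sqrt2}$ for $K=2,3,4,5$ and asymptotic to $K/\sqrt3$. For fixed $K$ we also find the dense boundary for every spacing of the changepoints, and one test attains all of these boundaries. When $K$ is a power of two, the unique hardest spacing is a finite Cantor set with explicit gaps. When $K$ grows as a power of $p$, the boundary has five phases.

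## 1 Introduction

The theory of changepoint testing began with one change in one sequence (Page, 1955). When many sequences are recorded together, the same few of them often change several times:

1. *Genomics.* A subgroup of patients may share several copy number variants, each of which contributes aligned breakpoints (Zhang and Siegmund, 2012).
2. *Monitoring.* An intermittent fault may move the same few sensors through a succession of levels.

We observe a $p\times n$ mean matrix $\theta$ in standard Gaussian noise and test

$$
\begin{aligned}
H_0&:\ \text{every row of }\theta\text{ is constant},\\
H_1&:\ \theta\text{ changes at no more than }K\text{ times, and }s\text{ rows are at distance at least }\rho\text{ from the constants}.
\end{aligned}
$$

Xiang and Gao (2024, Theorem 3.2 and Remark 3.1) give the critical radius for $K=2$ and observe that their formula persists for bounded $K$. We ask what each further changepoint costs, and which arrangement of $K$ changepoints is hardest to detect.

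Our main result is that, for dense changes, the critical radius is

$$
\rho^{*2}=2V_K\frac{\sqrt{p\log n}}{s},\qquad V_1=0,\qquad V_K=\max_{0<i<K}\sqrt{1+(V_i+V_{K-i})^2}.\tag{1}
$$

A lower bound built from isolated spikes gives $\lfloor K/2\rfloor$ in place of $V_K$, and a union bound over all segmentations gives $K$. Neither is sharp for $K\ge3$.

The case $K=4$ shows informally why. A segment hidden among $n^h$ positions can carry total squared signal $2\sqrt{ph\log n}$ without being noticed. Place two spikes at distance $n^u$. The stretch between them is a third segment, hidden among $n^{1-u}$ positions. Once it is located roughly, each spike still has about $n^u$ possible positions. The resulting constant $\sqrt{1-u}+2\sqrt u$ equals $2$ for isolated spikes, but equals $\sqrt5$ at $u=4/5$. Repeating this pairing produces a Cantor set.

To cover every sparsity exponent, we add $K$ to the calibration of Xiang and Gao:

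$$
\log n=p^{a+o(1)},\qquad s=p^{1-\beta+o(1)},\qquad K=p^{\kappa+o(1)},\tag{2}
$$

where $a>0$, $\beta\in(0,1)$ and $\kappa\ge0$. For $\kappa>0$ our theorems give

$$
\rho^{*2}\sim\begin{cases}
\frac{2}{\sqrt3}K\sqrt{p\log n}\,/s & a+\kappa<1-2\beta\\[2pt]
\sqrt{2(a+\kappa-1+2\beta)\,K\log p} & 1-2\beta<a+\kappa\le 1-4\beta/3\\[2pt]
2\big(\sqrt{1-a-\kappa}-\sqrt{1-a-\kappa-\beta}\big)\sqrt{K\log p} & 1-4\beta/3<a+\kappa<1-\beta\\[2pt]
\frac{2}{\sqrt3}K\sqrt{(\log n)/s} & a<1-\beta<a+\kappa\\[2pt]
K(\log n)/s & a>1-\beta .
\end{cases}\tag{3}
$$

Formula (1) does not need this calibration. It applies, for example, when $n$ and $p$ are comparable. We do not treat the borderline cases between our regimes, or $K$ as large as a power of $n$.

### 1.1 Related literature in changepoint detection

For one changepoint, Liu, Gao and Samworth (2021) found the minimax rate and the dense constant, following Enikeeva and Harchaoui (2019). Chan and Walther (2015) found the boundary for a sparse aligned segment.

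For several changepoints, Pilliat, Carpentier and Verzelen (2023) determine, up to constants, the signal needed to find each one in high dimension. Verzelen et al. (2023, Section 6.3) and Jang and Walther (2024) study the constants for that task when $p=1$. The former conjecture that general changepoints are harder to find than isolated segments. Our task is global testing, so we do not settle their conjecture, but (1) proves a separation of this kind in high dimension. We know of no earlier exact minimax constant for dense high-dimensional alternatives with three or more changepoints.

#### Organization of the paper

Section 2 states the results and Section 3 compares them with earlier work. Section 4 describes the main test and the least favorable prior. The appendices contain the proofs.

#### Notation

We write $[p]=\{1,\dots,p\}$ and $L=\log n$. Limits are taken as $n\to\infty$, with $p,s,K$ depending on $n$, and $f\ll g$ means $f/g\to0$. Intervals are sets of integers, and $u_I=\mathbf 1_I/\sqrt{|I|}\in\mathbb R^n$. For a vector $h$ and an index set $A$, put $h(A)=\sum_{i\in A}h_i$. The law of $X$ at $\theta=0$ is $\mathbb P_0$. The symbols $Z,Z_v$ denote independent standard normal variables.

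## 2 Main results

Let $X=\theta+E\in\mathbb R^{p\times n}$, where $E$ has independent $N(0,1)$ entries. The null space $\Theta_0$ consists of the matrices with constant rows.

A *configuration* $\tau$ is a sequence $0=t_0<t_1<\dots<t_K<t_{K+1}=n$, with *pieces* $I_i=(t_i,t_{i+1}]$. It *carries* $\theta$ if every row of $\theta$ is constant on every piece. The *energy* of row $j$ is

$$\mathcal E_j(\theta)=\|\theta_{j:}\|^2-\langle\theta_{j:},u_{[n]}\rangle^2 .$$

This equals the noncentrality $\|\Sigma^{-1/2}\Delta_j\|^2$ used by Xiang and Gao. Define

$$
\Theta_K(\rho,s)=\{\theta:\ \text{some configuration carries }\theta,\ \text{and }\mathcal E_j(\theta)\ge\rho^2\text{ for at least }s\text{ rows}\}.
$$

(Their displayed definitions read $|S|\le s$, but their proofs use at least $s$ non-null rows, as we do.) The minimax testing error is

$$
\mathcal R_K(\rho,s)=\inf_\psi\Big[\sup_{\theta\in\Theta_0}\mathbb E_\theta\psi+\sup_{\theta\in\Theta_K(\rho,s)}\mathbb E_\theta(1-\psi)\Big].
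$$

### 2.1 Dense and very sparse changes

Consider the following three regimes and radii:

$$
\begin{array}{lll}
\text{(D)} & s^2\gg pK\log n, & \rho^{*2}=2V_K\sqrt{p\log n}\,/s;\\[2pt]
\text{(S1)} & s\log(ep/s)\ll K\log n\ \text{ and }\ s\gg\log n, & \rho^{*2}=2V_K\sqrt{(\log n)/s};\\[2pt]
\text{(S2)} & s\log(ep/s)\ll K\log n\ \text{ and }\ s\ll\log n, & \rho^{*2}=2\lfloor K/2\rfloor(\log n)/s.
\end{array}
$$

**Theorem 2.1.** *Suppose that $2\le K=n^{o(1)}$ and that one of (D), (S1), (S2) holds. Let $\rho^2=\zeta\rho^{*2}$ for a fixed $\zeta>0$.*

1. *(Lower Bound) If $\zeta<1$, then $\mathcal R_K(\rho,s)\to1$.*
2. *(Upper Bound) If $\zeta>1$, then $\mathcal R_K(\rho,s)\to0$.*

Lemma B.1 shows that $V_K^2\le(K^2-1)/3$, with equality when $K$ is a power of two, and that $V_K\sim K/\sqrt3$.

### 2.2 Changepoints with a prescribed spacing

The *profile* of $\tau$ is the vector $x(\tau)\in[0,1]^{K-1}$ defined by $|I_i|=n^{x_i}$ for $i\in[K-1]$. We attach a constant $V(x)$ to each $x\in[0,1]^{K-1}$.

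A *tree* on $[K-1]$ is formed by choosing a root $i$ and then, recursively, a left subtree on $\{1,\dots,i-1\}$ and a right subtree on $\{i+1,\dots,K-1\}$. Write $\mathrm{pa}(i)$ for the parent of $i$, and set

$$d_i=x_{\mathrm{pa}(i)}-x_i,\qquad\text{where } x_{\mathrm{pa}(\text{root})}:=1 .$$

- The tree is *compatible* with $x$ if all $d_i\ge0$. Always choosing a longest piece as the root gives such a tree.
- A set of nodes is *rooted* if it contains all ancestors of its members.
- A vector $h\ge0$ is *admissible* if $h(A)\le d(A)$ for every rooted set $A$.

Roughly, $n^{d(A)}$ counts the distinguishable placements of the pieces in $A$. Define

$$V(x)=\max\sum_{i=1}^{K-1}\sqrt{h_i},$$

where the maximum is over compatible trees and admissible $h$. Let $\mathcal R_K^{x,\delta}$ be the minimax error when the alternative is restricted to matrices carried by some $\tau$ with $\|x(\tau)-x\|_\infty\le\delta$.

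**Theorem 2.2.** *Fix $K\ge2$, $x\in[0,1]^{K-1}$ and $\zeta>0$. Assume (D), and let $\rho^2=2\zeta\sqrt{p\log n}/s$.*

1. *(Lower Bound) If $\zeta<V(x)$, then $\mathcal R_K^{x,\delta}(\rho,s)\to1$ for every $\delta>0$.*
2. *(Upper Bound) If $\zeta>V(x)$, then $\mathcal R_K^{x,\delta}(\rho,s)\to0$ for all small $\delta>0$. The test does not depend on $x,\delta,\zeta$ or $s$.*
3. *(Hardest Spacing) We have $\max_xV(x)=V_K$. If $K=2^m$, the unique maximizer is*
$$x_i^*=\frac{1-4^{-\nu(i)}}{1-4^{-m}},$$
*where $2^{\nu(i)}$ is the largest power of two dividing $i$.*

For example, $K$ consecutive changepoints have $V=\sqrt{K-1}$, and $K/2$ well separated spikes have $V=K/2$. The hardest arrangement of eight changepoints has $V=\sqrt{21}$. Up to factors $n^{o(1)}$, its gaps are

$$1,\quad n^{16/21},\quad 1,\quad n^{20/21},\quad 1,\quad n^{16/21},\quad 1 .$$

### 2.3 Intermediate sparsity

Assume (2), put $b=a+\kappa$, and define

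$$
\mu^*=\begin{cases}\sqrt{(b-1+2\beta)/2} & 1-2\beta<b\le1-4\beta/3\\ \sqrt{1-b}-\sqrt{1-b-\beta} & 1-4\beta/3<b<1-\beta,\end{cases}
\qquad
\rho^{*2}=\begin{cases}2\mu^{*2}\log p & K\ll\log p\\ 2\mu^*\sqrt{K\log p} & K\gg\log p.\end{cases}
$$

**Theorem 2.3.** *Suppose that (2) holds with $1-2\beta<b<1-\beta$, and that either $2\le K\ll\log p$ or $K\gg\log p$. Let $\rho^2=\zeta\rho^{*2}$ for a fixed $\zeta>0$.*

1. *(Lower Bound) If $\zeta<1$, then $\mathcal R_K(\rho,s)\to1$.*
2. *(Upper Bound) If $\zeta>1$, then $\mathcal R_K(\rho,s)\to0$.*

Theorems 2.1 and 2.3 together give (3).

## 3 Connections to related works

### 3.1 Connection to Xiang and Gao (2024)

Their theorem compares two different sparsity exponents. It therefore locates the boundary only up to a factor $p^{o(1)}$ when $a<1-2\beta$ or $a>1-\beta$. For bounded $K$, Theorem 2.1 supplies the constants $2V_K$ and $2\lfloor K/2\rfloor$ in these two phases.

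In the middle phases their squared radius is $2\mu^{*2}\log p$, a formula that goes back to Chan and Walther (2015). The first case of Theorem 2.3 is a routine extension of it to $K\ll\log p$. For $K\gg\log p$, the boundary changes in order, and $a$ is replaced by $a+\kappa$. Boundaries of Donoho–Jin (2004) type for chi-squared statistics with many degrees of freedom appear in Gayraud and Ingster (2012), where there are no unknown locations.

### 3.2 Connection to the constant of Liu, Gao and Samworth (2021)

These authors allow at most $s$ non-null rows and measure the total energy $\sum_j\mathcal E_j$. Their Theorem 5 gives the critical total energy $2\sqrt{p\log\log n}$ for one dense change. In their formulation, the critical value for $K\ge2$ under (D) is $2V_K\sqrt{p\log n}$. Indeed, our upper bound uses only the total energy, and our prior is $s$-sparse with high probability if we take $\varepsilon=(1-\eta)s/p$ in Appendix A.2.

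### 3.3 Connection to random energy models and multiscale testing

A compatible tree is a Cartesian tree of the gaps (Vuillemin, 1980). Constraints of the form $h(A)\le d(A)$ describe the extremes of generalized random energy models (Derrida, 1985; Bolthausen and Kistler, 2006). In those models the hierarchy is given, whereas here the alternative chooses it.

Our penalty extends the scale-dependent penalties of Dümbgen and Spokoiny (2001) from intervals to configurations. The rounding of intervals follows the multiscale approach of Arias-Castro, Donoho and Huo (2005). Truncating the likelihood ratio on every possible overlap is an idea from submatrix detection (Butucea and Ingster, 2013).

## 4 Overview of calculations

### 4.1 Upper bound

For a configuration $\tau$, put

$$Y_j(\tau)=\sum_{i=0}^K\langle X_{j:},u_{I_i}\rangle^2-\langle X_{j:},u_{[n]}\rangle^2 .$$

These statistics do not change when a constant is added to a row. If $\tau$ carries $\theta$, they are independent chi-squared variables with $K$ degrees of freedom and noncentralities $\mathcal E_j(\theta)$.

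**Proposition 4.1.** *Let $2\le K=n^{o(1)}$ and fix $\eta>0$. There is $c>0$ such that the following holds for all large $n$, uniformly in $p$ and in nonempty $S\subseteq[p]$. With null probability at least $1-n^{-cK}$, every configuration satisfies*

$$
\sum_{j\in S}\big(Y_j(\tau)-K\big)\le2\big(V(x(\tau))+\eta K\big)\sqrt{|S|L}+2\big(\lfloor K/2\rfloor+\eta K\big)L.\tag{4}
$$

Under (D) we reject when (4) fails for $S=[p]$. For Theorem 2.1 one may replace $V(x(\tau))$ by $V_K$. The test is then the generalized likelihood ratio test, which dynamic programming computes in polynomial time.

Under (S1) and (S2) we scan all $S$ of size $s$. For Theorem 2.3 we count the large values of $Y_j(\tau)$. These last two tests use exhaustive search and knowledge of the sparsity.

### 4.2 Lower bound

One family of priors gives all the lower bounds. Fix $k\ge2$, a profile $x\in[0,1]^{k-1}$, a compatible tree, an admissible $h$ and $\eta\in(0,1/3)$, none depending on $n$. Let $F$ be the forest made of $M=n^{o(1)}$ copies of the tree. Its nodes inherit $x_v,d_v,h_v$, so $h(A)\le d(A)$ for every rooted $A\subseteq F$.

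**Separating the scales.** Give the roots depth one, and set

$$
\gamma=\frac{\eta}{4k},\qquad x_v'=(1-\eta)x_v+\eta\Big(1-\frac{\mathrm{depth}(v)}k\Big).
$$

Then $|x'_v-x_v|\le\eta$ and $x_v'\ge4\gamma$. The new edge lengths are $d_v'=(1-\eta)d_v+4\gamma$.

**Slots.** A *slot* for $v$ consists of a *core* of length $\lceil n^{x'_v}\rceil$ and a *margin* of length $\lfloor n^{x_v'-\gamma}\rfloor$ on each side. Put $N_v=\lceil n^{d'_v-2\gamma}\rceil$.

Place $N_v$ slots for each root $v$ in $\{2,\dots,n-1\}$, all disjoint. Then, recursively, place $N_v$ disjoint slots for a left (right) child $v$ in the left (right) margin of every slot of its parent. There is room for large $n$, because $N_v$ slots have total length $O(n^{x'_{\mathrm{pa}(v)}-2\gamma})$. All cores are pairwise disjoint, and the slots cover $o(n)$ points.

**The configuration.** Choose one slot uniformly for each root. Then choose one slot uniformly for each child inside the chosen slot of its parent. Call the outcome $\omega$, and call the chosen cores $C_v$.

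The *span* of $v$ is the smallest interval containing the chosen cores of $v$ and its descendants. On each side where $v$ has a child, extend $C_v$ until it is adjacent to that child's span, and call the result $I_v$. By induction, the intervals $I_v$ of a subtree tile its span in order. Each tree therefore gives $k-1$ adjacent pieces and $k$ changepoints. Since $I_v$ lies in its slot,

$$|I_v|\sim n^{x'_v},\qquad\langle u_{I_v},u_{C_v}\rangle\ge1-2n^{-\gamma}.\tag{5}$$

**The signal.** Take $q\le p$, $\varepsilon\in(0,1]$ and amplitudes $\rho_v\ge0$. Each of the first $q$ rows is independently *active* with probability $\varepsilon$. An active row equals $\sum_{v\in F}\pm\rho_vu_{I_v}$, with independent uniform signs. All other rows are zero. The support has size $o(n)$, so by Cauchy–Schwarz every active row has energy

$$(1-o(1))\sum_{v\in F}\rho_v^2.\tag{6}$$

Let $\mathbb P_1$ be the resulting law of $X$. Put $\ell_r(y)=e^{-r^2/2}\cosh(ry)$ and $\ell_A=\prod_{v\in A}\ell_{\rho_v}(Z_v)$.

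**Proposition 4.2.** *Suppose that, for a fixed $\lambda\in(0,1]$ and all large $n$,*

$$
q\log\mathbb E(1-\varepsilon+\varepsilon\ell_A)^{1+\lambda}\le\lambda(1-\eta)h(A)L\qquad\text{for all rooted }A\subseteq F.\tag{7}
$$

*Suppose also that one of the following holds:*

- *(a) $q\varepsilon\sum_v\rho_v^2\le n^{o(1)}$;*
- *(b) $\sum_v\rho_v^4\to0$ and $q\varepsilon^2\max_v\rho_v^4=O(L)$.*

*Then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$.*

## References

- Arias-Castro, E., Donoho, D. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* 51.
- Bolthausen, E. and Kistler, N. (2006). On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.* 16.
- Butucea, C. and Ingster, Y. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* 19.
- Chan, H. P. and Walther, G. (2015). Optimal detection of multi-sample aligned sparse signals. *Ann. Statist.* 43.
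- Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.
- Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46.
- Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.
- Dümbgen, L. and Spokoiny, V. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.
- Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.
- Enikeeva, F. and Harchaoui, Z. (2019). High-dimensional change-point detection under sparse alternatives. *Ann. Statist.* 47.
- Gayraud, G. and Ingster, Y. (2012). Detection of sparse additive functions. *Electron. J. Stat.* 6.
- Jang, J. and Walther, G. (2024). Fast and optimal changepoint detection and localization using Bonferroni triplets. arXiv:2410.14866.
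- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
- Liu, H., Gao, C. and Samworth, R. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49. arXiv:1907.10012.
- Page, E. S. (1955). A test for a change in a parameter occurring at an unknown point. *Biometrika* 42.
- Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electron. J. Stat.* 17.
- Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51. arXiv:2010.11470.
- Vuillemin, J. (1980). A unifying look at data structures. *Comm. ACM* 23.
- Xiang, D. and Gao, C. (2024). Sharp phase transitions in high-dimensional changepoint detection. arXiv:2403.11704.
- Zhang, N. R. and Siegmund, D. (2012). Model selection for high-dimensional, multi-sequence change-point problems. *Statist. Sinica* 22.

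## A Proofs

**Organization of the proofs.** Appendices A.1–A.3 prove the lower bounds, and A.4–A.6 prove the upper bounds. Part 3 of Theorem 2.2 is contained in Lemma B.1.

If the prior puts mass $1-o(1)$ on the alternative, the minimax error is at least $1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)-o(1)$. For each lower bound it is therefore enough to check the hypotheses of Proposition 4.2, the number of active rows, and the energy (6).

### A.1 Proof of Proposition 4.2

Let $\mathbb P_1'$ be defined like $\mathbb P_1$, with $u_{C_v}$ in place of $u_{I_v}$. Note that $|F|=n^{o(1)}$.

**Step 1: $\mathrm{TV}(\mathbb P_1,\mathbb P_1')\to0$.** Under (a), condition on $\omega$, the active rows and the signs. By convexity of the KL divergence and (5),

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_1')\le\tfrac12q\varepsilon\sum_v\rho_v^2\|u_{I_v}-u_{C_v}\|^2\le2n^{-\gamma}q\varepsilon\sum_v\rho_v^2\to0 .$$

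Under (b), condition only on $\omega$, and replace pieces by cores one node at a time. At node $v$, the likelihood ratio of row $j\le q$ against $\mathbb P_0$ changes from $1-\varepsilon+\varepsilon R\ell$ to $1-\varepsilon+\varepsilon R\ell'$. Here $\ell=\ell_{\rho_v}(\langle X_{j:},u_{I_v}\rangle)$, $\ell'=\ell_{\rho_v}(\langle X_{j:},u_{C_v}\rangle)$, and $R$ is the product of the other factors.

The pieces are disjoint, so $R$ is independent of $(\ell,\ell')$ under $\mathbb P_0$. We have $\mathbb E_0R=1$. For large $n$ we also have $\mathbb E_0R^2\le\prod_w\cosh\rho_w^2\le2$ and $\ell'\ge1/2$. Thus $1-\varepsilon+\varepsilon R\ell'\ge\frac12\min(1,R)$, and the chi-squared divergence between the two row laws is at most

$$
2\varepsilon^2\,\mathbb E_0(R^2+R)\,\mathbb E_0(\ell-\ell')^2\le12\varepsilon^2\big[\cosh\rho_v^2-\cosh(\rho_v^2\langle u_{I_v},u_{C_v}\rangle)\big]=O(\varepsilon^2\rho_v^4n^{-\gamma}).
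$$

The rows are independent given $\omega$, so each replacement has KL divergence $O(Ln^{-\gamma})$. Pinsker's inequality and the triangle inequality bound the total variation distance by $O(|F|\sqrt{Ln^{-\gamma}})\to0$.

**Step 2: $\mathrm{TV}(\mathbb P_0,\mathbb P'_1)\to0$.** For $A\subseteq F$, define

$$\Lambda_A^\omega=\prod_{j\le q}\Big(1-\varepsilon+\varepsilon\prod_{v\in A}\ell_{\rho_v}(\langle X_{j:},u_{C_v}\rangle)\Big).$$

The likelihood ratio of $\mathbb P_1'$ is $\Lambda=\mathbb E_\omega\Lambda_F^\omega$. Under $\mathbb P_0$, the conditional mean of $\Lambda_F^\omega$ given the data on $(C_v)_{v\in A}$ is $\Lambda_A^\omega$.

Set $T_A=n^{d'(A)-3\gamma|A|}$. Let $G_\omega$ be the event that $\Lambda_A^\omega\le T_A$ for all rooted $A$, and put $\tilde\Lambda=\mathbb E_\omega[\Lambda_F^\omega\mathbf 1_{G_\omega}]$. Admissibility gives $(1-\eta)h(A)\le d'(A)-4\gamma|A|$. Summing over nonempty rooted $A$ and using (7),

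$$
\mathbb E_0|\Lambda-\tilde\Lambda|\le\sum_AT_A^{-\lambda}\,\mathbb E_0(\Lambda_A^\omega)^{1+\lambda}\le\sum_An^{-\lambda\gamma|A|}\le(1+n^{-\lambda\gamma})^{|F|}-1\to0 .
$$

Now draw $\omega$ and $\omega'$ independently. The set of nodes at which they choose the same core is rooted. It equals a given $A$ with probability at most $\prod_{v\in A}N_v^{-1}\le n^{-d'(A)+2\gamma|A|}$. All their other cores are disjoint. Conditioning on the data on the shared cores therefore gives

$$
\mathbb E_0\big[\Lambda_F^\omega\mathbf 1_{G_\omega}\Lambda_F^{\omega'}\mathbf 1_{G_{\omega'}}\big]\le\mathbb E_0\big[(\Lambda_A^\omega)^2\mathbf 1\{\Lambda_A^\omega\le T_A\}\big]\le T_A .
$$

Summing over all rooted $A$, including the empty set, yields $\mathbb E_0\tilde\Lambda^2\le(1+n^{-\gamma})^{|F|}\to1$. Since $\mathbb E_0\tilde\Lambda\to1$, we have $\tilde\Lambda\to1$ in mean square. Hence $\mathbb E_0|\Lambda-1|\to0$. ∎

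### A.2 Lower Bounds for Theorems 2.1 and 2.2

By passing to subsequences, we may assume that $K$ is constant or tends to infinity. Take $\lambda=\eta$. In Cases 1 and 2, choose the forest as follows.

- For Theorem 2.2, take $k=K$, $M=1$, the given $x$, a tree and $h$ attaining $V(x)$, and $\eta<\delta$. By (5), the random profile is eventually within $\delta$ of $x$.
- For Theorem 2.1 with constant $K$, do the same with a maximizer of $V$.
- For Theorem 2.1 with $K\to\infty$, take a large fixed power of two $k$, a triple of profile, tree and $h$ attaining $V_k$, and $M=\lfloor K/k\rfloor$.

The sum $H=\sum_{v\in F}\sqrt{h_v}$ then equals $V(x)$, $V_K$ or $(\sqrt{1-k^{-2}}+o(1))V_K$, respectively. The prior uses at most $Mk\le K$ changepoints.

#### Case 1: (D)

Take

$$q=p,\qquad\varepsilon=\min\{1,(1+\eta)s/p\},\qquad\rho_v^2=2(1-3\eta)\sqrt{h_vpL}/s .$$

Since $s\to\infty$, at least $s$ rows are active with probability tending to one. Since $h_v\le1$, we have $\sum_v\rho_v^4\le4KpL/s^2\to0$ and $p\varepsilon^2\rho_v^4=O(L)$, so (b) holds.

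By Lemma B.3(2), the left side of (7) is at most

$$(1+o(1))\,\lambda(1+2\eta)(1+\eta)^2(1-3\eta)^2\,h(A)L,$$

uniformly in $A$. This gives (7), because $(1+2\eta)(1+\eta)^2(1-3\eta)^2\le e^{-2\eta}<1-\eta$.

The energy (6) is $(2-o(1))(1-3\eta)H\sqrt{pL}/s$. It exceeds $\rho^2$ when $\eta$ is small and, if $K\to\infty$, $k$ is large.

#### Case 2: (S1)

Take $q=s$, $\varepsilon=1$ and $\rho_v^2=2(1-3\eta)\sqrt{h_vL/s}$, which tends to zero. Condition (a) holds because $s\ll KL$.

By Lemma B.3(1), the left side of (7) equals $(1+o(1))\lambda(1+\eta)(1-3\eta)^2h(A)L$, so (7) holds. The energy is $(2-o(1))(1-3\eta)H\sqrt{L/s}$, and we conclude as in Case 1.

#### Case 3: (S2)

Take $k=2$, $x_1=0$, $h_1=1$ and $M=\lfloor K/2\rfloor$. Let $q=s$, $\varepsilon=1$ and $\rho_v^2=2(1-3\eta)L/s$. Condition (a) holds because $KL=n^{o(1)}$.

By Lemma B.3(1), the left side of (7) is at most $\lambda(1+\eta)(1-3\eta)|A|L$, so (7) holds. The energy is $(1-3\eta-o(1))\rho^{*2}$, which exceeds $\rho^2$ for small $\eta$. ∎

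### A.3 Lower Bound for Theorem 2.3

Put $\alpha=2$ if $b\le1-4\beta/3$, and $\alpha=\sqrt{1-b}/\mu^*$ otherwise. Then $\alpha\in(1,2]$. With $z=\alpha\mu^*$, substitution in each case gives

$$
1-\alpha\beta+\alpha(\alpha-1)\mu^{*2}=b,\qquad 1-\beta-(z-\mu^*)^2=\frac{1-z^2+b}{2}\ge b.\tag{8}
$$

Fix $\mu\in(0,\mu^*)$. Take $\lambda=\alpha-1$, $\eta=1/4$, $q=p$ and $\varepsilon=2s/p$, so that at least $s$ rows are active with high probability. Take $x=0$, any tree, and $h_i=1/k$. This $h$ is admissible because $d(A)=1$ for every nonempty rooted subset of the tree.

Under (2), every power of $p$ is $n^{o(1)}$, so (a) holds for the amplitudes below. It remains to show that the left side of (7) is $o(|A|L)$, uniformly in nonempty $A$.

#### Case 1: $K\gg\log p$

Fix a large $k$, and take $M=\lfloor K/k\rfloor$ and $\rho_v^2=2\mu\sqrt{(\log p)/K}\to0$. Let $B=\mathbb E\ell_{\rho_v}(Z)^\alpha$. Lemma B.3(1) gives $B^K=p^{\alpha(\alpha-1)\mu^2+o(1)}$. Since $|A|\le K$, convexity gives $B^{|A|}-1\le|A|B^K/K$.

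By Lemma B.3(3), the left side of (7) is at most

$$C_\alpha p\varepsilon^\alpha|A|B^K/K=|A|\,p^{1-\alpha\beta-\kappa+\alpha(\alpha-1)\mu^2+o(1)} .$$

By (8), the limiting exponent is strictly below $b-\kappa=a$, as required. The energy is $(1-1/k-o(1))\,2\mu\sqrt{K\log p}$. It exceeds $\rho^2$ when $k$ is large and $\mu$ is close to $\mu^*$.

#### Case 2: $K\ll\log p$

Here $\kappa=0$. Take $k=2$, $M=1$ and $\rho_v^2=2\mu^2\log p$. Parts 1 and 3 of Lemma B.3 bound the left side of (7) by $p^{1-\alpha\beta+\alpha(\alpha-1)\mu^2+o(1)}=o(L)$. The energy exceeds $\rho^2$ when $\mu$ is close to $\mu^*$. ∎

### A.4 Proof of Proposition 4.1

We may take $\theta=0$. Put $q=|S|$ and $Q(I)=\sum_{j\in S}\langle X_{j:},u_I\rangle^2-q$. The left side of (4) is $\sum_{i=0}^KQ(I_i)-Q([n])$. Fix an integer $g\ge2$ so large that $\gamma:=2^{1-g}$ satisfies $7\sqrt\gamma\le\eta$.

**Step 1: rounding.** An interval $I=(t,t']$ has *scale* $m$ if $2^m\le|I|<2^{m+1}$. Form $\tilde I\subseteq I$ by moving $t$ and $t'$ inward to the nearest multiples of $2^{\max(m-g,0)}$. Then $|\tilde I|\ge(1-\gamma)|I|$.

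The matrix $u_Iu_I^\top-u_{\tilde I}u_{\tilde I}^\top$ has eigenvalues $\pm(1-|\tilde I|/|I|)^{1/2}$, and its other eigenvalues vanish. So for fixed $\tau$, the sum $\sum_i(Q(I_i)-Q(\tilde I_i))$ is a centered Gaussian quadratic form. It has at most $2qK$ eigenvalues of each sign, all of modulus at most $\sqrt\gamma$.

Apply Lemma B.4(1) to each sign with $t=2KL$, and take a union bound over the at most $n^K$ configurations. Apply the lemma also to $-Q([n])$ with $t=\gamma KL$. Outside an event of probability $2n^{-K}+n^{-\gamma K}$, every $\tau$ satisfies

$$
\sum_{i=0}^KQ(I_i)-Q([n])\le\sum_{i=0}^KQ(\tilde I_i)+10\sqrt\gamma K\sqrt{qL}+4\sqrt\gamma KL.\tag{9}
$$

**Step 2: counting.** Define $\xi(J)\ge0$ by

$$\max(Q(J),0)=2\sqrt{qL\,\xi(J)}+2L\,\xi(J).$$

Lemma B.4(1) gives $\mathbb P_0(L\xi(J)\ge t)\le e^{-t}$, so $\mathbb E_0e^{(L-1)\xi(J)}\le L$. For any fixed family of at most $K+1$ disjoint intervals, independence then gives

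$$\mathbb P_0\Big(\sum_J\xi(J)\ge t\Big)\le L^{K+1}e^tn^{-t}.\tag{10}$$

Take a configuration, a compatible tree and a rooted set $A$, possibly empty. Its *pattern* records $A$, the parent map on $A$, and the scales $m_i$ of the pieces $I_i$ for $i\in A\cup\{0,K\}$. There are at most $K^K(2L)^{K+1}=n^{o(K)}$ patterns.

We count the families $(\tilde I_i)_{i\in A\cup\{0,K\}}$ that arise from one pattern. Suppose the left endpoint of $\tilde I_i$ is confined to a window of length $w\ge2^{m_i}$. Then there are at most $2^{g+1}w/2^{m_i}$ choices of endpoint and $2^{g+1}$ choices of length. Choosing parents before children, we may use the following windows.

- For $i=0$ and $i=K$, take $w=2^{m_i+1}$, since these pieces touch an end of $[n]$.
- For the root, take $w=n$.
- For any other $i\in A$, take $w=4K2^{m_{\mathrm{pa}(i)}}$, centered at the left endpoint of $\tilde I_{\mathrm{pa}(i)}$. This is valid because the subtree of $\mathrm{pa}(i)$ consists of fewer than $K$ consecutive pieces, none longer than $I_{\mathrm{pa}(i)}$.

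The number of families is therefore at most $(4^{g+2}K)^{K+1}n^D$, where

$$n^D=\prod_{i\in A}2^{m_{\mathrm{pa}(i)}-m_i},\qquad 2^{m_{\mathrm{pa}(\text{root})}}:=n.$$

Here $0\le D\le K$ and $|D-d(A)|\le K/L$. Apply (10) with $t=D+\gamma K$, and sum over families and patterns. Write $\xi_i=\xi(\tilde I_i)$. Outside an event of probability $n^{-\gamma K+o(K)}$,

$$\xi_0+\xi_K+\sum_{i\in A}\xi_i\le d(A)+2\gamma K\tag{11}$$

for all configurations, compatible trees and rooted sets.

**Step 3: optimizing.** By (11) and Lemma B.2, we can write $\xi_i=h_i+z_i$ for $0\le i\le K$, where $(h_i)_{i\in[K-1]}$ is admissible, $h_0=h_K=0$, $z_i\ge0$ and $\sum_iz_i\le2\gamma K$. Cauchy–Schwarz and Lemma B.1(1) give

$$\sum_i\sqrt{\xi_i}\le V(x(\tau))+2\sqrt\gamma K,\qquad\sum_i\xi_i\le\lfloor K/2\rfloor+2\gamma K .$$

Substituting into (9) proves (4). The total failure probability is at most $n^{-\gamma K/3}$ for large $n$, whatever the value of $q$. ∎

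### A.5 Upper Bounds for Theorems 2.1 and 2.2

Put $q=p$ under (D), and $q=s$ under (S1) or (S2). Reject if (4) fails for some $\tau$ and some $S$ with $|S|=q$.

#### Type I error

In each regime $\binom pq=n^{o(K)}$. By Proposition 4.1, the error tends to zero for every fixed $\eta$. It therefore also does so along a sequence $\eta_n\to0$ that decreases slowly enough, and we use that sequence. Under (D), the test does not depend on $s$.

#### Type II error

Let $\tau$ carry $\theta$, and let $S$ be a set of size $q$ containing $s$ rows of energy at least $\rho^2$. The left side of (4) has mean $\mathcal E=\sum_{j\in S}\mathcal E_j\ge s\rho^2$ and variance $2qK+4\mathcal E$. In each regime $s\rho^2$ is at least a constant multiple of $K(\sqrt{qL}+L)$. The variance is thus $o(\mathcal E^2)$, uniformly in $\theta$. By Chebyshev's inequality, it suffices that the right side of (4) be at most $c's\rho^2$ for a constant $c'<1$.

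Under (D) and (S1) we have $q\gg L$, and under (S2) we have $q\ll L$. Also $V(x(\tau))\le V_K$ and $K/3\le\lfloor K/2\rfloor\le V_K\le K$. The right side of (4) is therefore at most $(1+o(1))s\rho^{*2}$, which proves Theorem 2.1.

For Theorem 2.2, the right side equals $2(V(x(\tau))+o(1))\sqrt{pL}$. By Lemma B.1(4), for small $\delta$ the supremum of $V$ over the $\delta$-neighborhood of $x$ is below $\zeta$. ∎

### A.6 Upper Bound for Theorem 2.3

Let $z$ be as in (8). By monotonicity of $\mathcal R_K$ in $\rho$, it suffices to treat the following radii for each fixed $\mu\in(\mu^*,z)$. We pair each radius with a threshold $y$:

$$
(\rho^2,\,y)=\begin{cases}\big(2\mu^2\log p,\ \ 2z^2\log p\big)&K\ll\log p\\[2pt] \big(2\mu\sqrt{K\log p},\ \ K+2z\sqrt{K\log p}\big)&K\gg\log p .\end{cases}
$$

Let $\pi_0=\mathbb P(\chi_K^2>y)$ and $\pi_1=\mathbb P(\chi^2_K(\rho^2)>y)$. In both cases,

$$\pi_0\le p^{-z^2+o(1)},\qquad\pi_1\ge p^{-(z-\mu)^2+o(1)}.\tag{12}$$

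The first bound follows from Lemma B.4(1). For $K\ll\log p$, the second follows from $\pi_1\ge\mathbb P(\rho+Z>\sqrt y)$. For $K\gg\log p$, write the noncentral variable as $\rho^2+2\rho Z_1+\sum_{i\le K}Z_i^2$. The sign of $Z_1$ is independent of the last sum, so $\pi_1\ge\frac12\mathbb P(\chi_K^2>y-\rho^2)$, and Lemma B.4(2) applies.

Put $N(\tau)=\#\{j:Y_j(\tau)>y\}$ and $t=2KL=p^{b+o(1)}$. Reject if

$$\max_\tau N(\tau)>p\pi_0+\sqrt{2p\pi_0t}+t .$$

#### Type I error

Bernstein's inequality and a union bound give an error of at most $n^Ke^{-t}\to0$.

#### Type II error

If $\tau$ carries $\theta\in\Theta_K(\rho,s)$, then $N(\tau)$ stochastically dominates the sum of independent $\mathrm{Bin}(s,\pi_1)$ and $\mathrm{Bin}(p-s,\pi_0)$ variables. Since $\pi_1\gg\pi_0$, this sum has mean $p\pi_0+(1-o(1))s\pi_1$. Its variance is at most $p\pi_0+s\pi_1$.

Because $\mu^*<\mu<z$, relations (8) and (12) give $s\pi_1\gg\sqrt{p\pi_0t}+t$. Chebyshev's inequality completes the proof. ∎

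## B Technical Lemmas

**Lemma B.1.** *Let $K\ge2$.*

1. *Every admissible $h$ satisfies $\sum_ih_i\le\lfloor K/2\rfloor$. Moreover, $\max_xV(x)=V_K$.*
2. *We have $\lfloor K/2\rfloor\le V_K\le\sqrt{(K^2-1)/3}$, with equality on the right for powers of two. Also $V_K/K\to1/\sqrt3$.*
3. *For $K=2^m$, the only maximizer of $V$ is $x^*$.*
4. *The function $V$ is upper semicontinuous.*

*Proof.* (1) The path from the root to $i$ is a rooted set on which $d$ sums to $1-x_i$. So all path sums of an admissible $h$ are at most $1$. No two leaves are consecutive integers, so there are at most $\lfloor K/2\rfloor$ leaves. Their paths cover the tree, which gives the first claim.

We show by induction that path sums at most $y$ imply $\sum_i\sqrt{h_i}\le V_K\sqrt y$. The case $K=1$ is the empty tree. If the root is $i$, the subtrees have $i-1$ and $K-i-1$ nodes. The sum is then at most

$$\sqrt{h_i}+(V_i+V_{K-i})\sqrt{y-h_i}\le\sqrt{1+(V_i+V_{K-i})^2}\,\sqrt y\le V_K\sqrt y .$$

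The first inequality is an equality exactly when $h_i=y/(1+(V_i+V_{K-i})^2)$.

Starting from $y=1$ and making the optimal choices recursively gives a tree and an $h$ with sum $V_K$. Let $x_i$ be one minus the path sum at $i$. Then $d=h$, so $h$ is admissible and $V(x)=V_K$.

(2) The function $u\mapsto\sqrt{u^2-1}$ is strictly concave on $[1,\infty)$. By induction, $V_i+V_{K-i}\le\sqrt{(K^2-4)/3}$, and equality requires $i=K/2$. This gives the upper bound, and the choice $i=K/2$ gives equality for powers of two.

The recursion also gives $V_{i+j}\ge V_i+V_j$, so $V_K\ge\lfloor K/k\rfloor V_k$. Taking $k=2$ gives the lower bound. Taking $k$ to be a large power of two gives the limit.

(3) The equality cases above force the tree to be balanced and determine $h=h^*$ uniquely. A node with $\nu(i)=j$ heads a subtree with $2^{j+1}-1$ nodes. If it receives the budget $y_{j+1}$, it leaves its children

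$$y_j=y_{j+1}\big(1-V_{2^{j+1}}^{-2}\big)=y_{j+1}\frac{1-4^{-j}}{1-4^{-j-1}} .$$

With $y_m=1$, this gives $y_{\nu(i)}=x_i^*$, so $x^*$ is a maximizer.

Let $x$ be any maximizer. The path constraints for $h^*$ give $x_i\le x_i^*$ for all $i$, and in particular $x_i=0$ at the leaves. Every other node has two children, so $d([K-1])=1+\sum_ix_i$. In the same way, $h^*([K-1])=1+\sum_ix_i^*$. Admissibility now forces $x=x^*$.

(4) There are finitely many trees, admissible vectors lie in $[0,1]^{K-1}$, and compatibility and admissibility are closed conditions on $(x,h)$. The claim follows by compactness. ∎

The next lemma is a case of a standard fact about polymatroids (Edmonds, 1970).

**Lemma B.2.** *Fix a compatible tree. Suppose that $\xi\ge0$ and $\xi(A)\le d(A)+c$ for all rooted $A$, including $A=\varnothing$. Then some admissible $h\le\xi$ satisfies $\sum_i(\xi_i-h_i)\le c$.*

*Proof.* Choose an admissible $h\le\xi$ with the largest sum. Call a rooted set *tight* if $h(A)=d(A)$. By maximality, every $i$ with $h_i<\xi_i$ lies in a tight set.

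If $A$ and $A'$ are tight, then $(d-h)(A\cup A')+(d-h)(A\cap A')=0$. Both terms are nonnegative, so $A\cup A'$ is tight. Let $A^*$ be the union of all tight sets. Then $\sum_i(\xi_i-h_i)=\xi(A^*)-d(A^*)\le c$. ∎

**Lemma B.3.**

1. *Fix $\alpha>1$. Then $\log\mathbb E\ell_r(Z)^\alpha\le\alpha(\alpha-1)r^2/2$ for all $r$, and $\log\mathbb E\ell_r(Z)^\alpha\sim\alpha(\alpha-1)r^4/4$ as $r\to0$.*
2. *Fix $\lambda\in(0,1]$. If $\sum_{v\in F}\rho_v^4\to0$, then uniformly in $A\subseteq F$ and $\varepsilon\in(0,1]$,*
$$\log\mathbb E(1-\varepsilon+\varepsilon\ell_A)^{1+\lambda}\le(1+o(1))\,\lambda(1+2\lambda)\,\varepsilon^2\sum_{v\in A}\rho_v^4/4 .$$
3. *For $\alpha\in(1,2]$ there is a constant $C_\alpha$ such that $\log\mathbb E(1-\varepsilon+\varepsilon\ell_A)^\alpha\le C_\alpha\varepsilon^\alpha(\mathbb E\ell_A^\alpha-1)$.*

*Proof.* (1) The inequality follows from Jensen's inequality, since $\ell_r(Z)$ is the average of $e^{\pm rZ-r^2/2}$. For $r\le1$ we have $\ell_r\ge1/2$ and $|\ell_r(Z)-1|\le r^2e^{|Z|}$. Also $\mathbb E\ell_r=1$ and $\mathbb E\ell_r^2=\cosh r^2$. Taylor's theorem gives

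$$\mathbb E\ell_r^\alpha=1+\tfrac12\alpha(\alpha-1)(\cosh r^2-1)+O(r^6).$$

(2) Put $w=\ell_A-1$ and $\sigma=\sum_{v\in A}\rho_v^4/2$. By part 1, $\mathbb E\ell_A^j=1+\binom j2\sigma+o(\sigma)$ for $j=2,3,4$, uniformly in $A$. Hence

$$\mathbb Ew=0,\qquad\mathbb Ew^2=\sigma+o(\sigma),\qquad\mathbb Ew^4=(6-12+6)\sigma+o(\sigma)=o(\sigma).$$

There is a constant $C_\lambda$ such that, for all $u\ge-1$,

$$(1+u)^{1+\lambda}\le1+(1+\lambda)u+\tfrac12\lambda(1+2\lambda)u^2+C_\lambda u^4 .$$

This holds near zero by Taylor's theorem, and elsewhere by the choice of $C_\lambda$. Take $u=\varepsilon w$ and then expectations.

(3) Let $\varphi(u)=(1+u)^\alpha-1-\alpha u$. On $[-1,\infty)$ it lies between two positive multiples of $\min(u^2,|u|^\alpha)$. Therefore $\varphi(\varepsilon u)\le C_\alpha\varepsilon^\alpha\varphi(u)$. The claim follows from $\mathbb E(1+\varepsilon w)^\alpha=1+\mathbb E\varphi(\varepsilon w)$ and $\mathbb E\varphi(w)=\mathbb E\ell_A^\alpha-1$. ∎

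**Lemma B.4** (known tail bounds)**.**

1. *(Laurent and Massart, 2000, Lemma 1.) Let $W=\sum_ic_i(Z_i^2-1)$ with $c_i\ge0$. For every $t>0$,*
$$\mathbb P\big(W>2\|c\|_2\sqrt t+2\|c\|_\infty t\big)\le e^{-t},\qquad\mathbb P\big(W<-2\|c\|_2\sqrt t\big)\le e^{-t}.$$
2. *(Moderate deviations; Dembo and Zeitouni, 1998, Theorem 3.7.1.) If $t\to\infty$ and $t/K\to0$, then*
$$\mathbb P\big(\chi_K^2>K+2\sqrt{Kt}\big)=e^{-(1+o(1))t}.$$
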